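\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ab}{\bar{\mathcal{A}}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title[Mean-variance equilibria and the extended HJB system]{A short proof that regular mean-variance equilibria solve the extended HJB system in a jump-diffusion model}
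\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the time-consistent mean-variance hedging problem of an insurer who trades stocks and a longevity bond in a market with jumps. A theorem of Bosserhoff and Stadje states that a regular feedback equilibrium solves the extended Hamilton-Jacobi-Bellman (HJB) system. We give a short proof under the regularity that the system presupposes: its unknowns are of class $C^{1,2}$, and the generator terms in it exist and are continuous. The criterion is bounded from below by means of a single expected quadratic loss. Since this loss is nonnegative, one supermartingale inequality turns any violation of the system into a profitable deviation. The derivative of the criterion is never computed, and no growth condition on the value function is needed.
\end{abstract}

\maketitle

\section{Introduction}

An insurer who sells unit linked contracts is exposed to the stock market and to changes in mortality. Both can move abruptly, and traded longevity bonds cover the mortality exposure only in part, so some risk has to be retained and weighed against expected profit. The criterion of \cite{markowitz} does this through the variance. In a dynamic model it is \emph{time-inconsistent}: a plan preferred today need not be preferred tomorrow. Following \cite{strotz}, one can regard the decision makers at different dates as the players of a game and look for an equilibrium, see \cite{basak} for mean-variance portfolios.

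\cite{bkm} describe equilibria by an \emph{extended HJB system}. They prove that its regular solutions yield equilibria and conjecture the converse. For diffusions, the converse is proved by \cite{lindensjo} under smoothness and integrability conditions, and by \cite{hejiang} under smoothness and growth conditions, see also Theorem 1 in \cite{hezhou}. \cite{liang} obtain a version for mean-variance problems with regular and singular controls. For the insurer's problem with jumps, the converse is Theorem 4.4 of \cite{bs}, henceforth BS.

These proofs compute the first order effect of a short deviation on the criterion. For mean-variance this involves expanding two conditional expectations, applying a chain rule, and passing to the limit under the expectation sign. In BS a deviation is moreover confined to a ball in the state space, which the state may leave by a jump and enter again. Their argument uses two sequences of stopping times and the Borel-Cantelli lemma, and runs through a proposition and five lemmas.

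We give a simpler proof of the theorem of BS. As there, the equilibrium is of feedback type, and the generators act on $C^{1,2}$ functions and return continuous ones. Assumption \ref{ass_reg} makes this explicit. The proof rests on two observations. First, to refute an equilibrium one only needs a lower bound for the gain from a deviation. Completing a square gives such a bound in terms of one nonnegative function $q$, and the expression in the first row of the system is the generator of $-\frac{\gamma}{2}q$, where $\gamma$ is the risk aversion. Secondly, there is no reason to stop the deviation when the state leaves the ball. If the system is violated, then $q$ has negative drift inside the ball and zero drift outside. Being nonnegative, it is a supermartingale, however often the state leaves and returns.

The passage from mean-variance to a quadratic loss is the embedding that \cite{ling} and \cite{zhouli} introduced for pre-committed investors. We apply it at each initial point separately. Arguing by contradiction from a strict inequality on a neighborhood is standard in dynamic programming, see Chapter 4 of \cite{pham}. Our contribution is the combination of these devices. It relies on the mean-variance form, whereas \cite{lindensjo} and \cite{hejiang} allow more general criteria.

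Section 2 recalls the market, and Section 3 the notion of equilibrium and the extended HJB system. Section 4 contains the theorem and its complete proof. Two examples in Section 5 explain the role of regularity. BS use the generator both as an integro-differential operator and as a limit of difference quotients. We work with the former, and the Appendix treats the latter without assuming that the two agree.

\medskip
\textbf{Notation.} We write $\R_+=(0,\infty)$, $|\cdot|$ for the Euclidean norm and $\one_B$ for the indicator of a set $B$. For a function $f(t,x)$, the symbols $\dot f$, $\nabla f$ and $\nabla^2 f$ stand for the time derivative and for the gradient and Hessian in $x$.

\section{Model Setup}

Fix a horizon $T>0$. Let $W$ be a $(d+1)$-dimensional Brownian motion and $\tilde N$ an independent compensated Poisson random measure with L\'evy measure $\vartheta$ on $\R^{k+1}\setminus\{0\}$, where $\int|e|^2\,\vartheta(de)<\infty$. The filtration is the one they generate, with the usual augmentation. The bank account has interest rate $r\ge0$. The stocks $S^1,\dots,S^m$, the force of mortality $\lambda$ and the value $Y$ of a position in the longevity bond are positive processes with
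\begin{align*}
\frac{dS^i_t}{S^i_{t-}}&=\mu_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j_t+\sum_{j=1}^k\rho_{ij}\int e_j\,\tilde N(dt,de),\\
d\lambda_t&=\mu_\lambda\,dt+\sigma_\lambda\,dW^{d+1}_t+\int\tilde\sigma_\lambda\,\tilde N(dt,de),\\
\frac{dY_t}{Y_{t-}}&=(r+\nu_L)\,dt+\sigma_L\,dW^{d+1}_t+\int\eta_L\,\tilde N(dt,de).
\end{align*}
The coefficients of $\lambda$ depend on $(t,\lambda_{t-})$, those of $Y$ on $(t,\lambda_{t-},Y_{t-})$, and the jump coefficients also on $e$. Put $Z=(S,\lambda,Y)$. The insurer owes a square integrable amount $D(H_T)$, where $H$ is an uncontrolled $l$-dimensional jump-diffusion.

An allocation rule is a predictable process $u=(u_1,\dots,u_{m+1})$ with values in $U\subseteq\R^{m+1}$. It lists the amounts held in the risky assets and generates the wealth
\[
dP_t=rP_t\,dt+\sum_{i=1}^m u_i(t)\Big(\frac{dS^i_t}{S^i_{t-}}-r\,dt\Big)+u_{m+1}(t)\Big(\frac{dY_t}{Y_{t-}}-r\,dt\Big).
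\]
The state $X=(P,Z,H)$ takes values $x=(p,z,h)$ in the open set $\Os=\R\times\R_+^{m+2}\times\R^l$. We include all real $p$ because wealth can become negative. The state equation has the form
\begin{equation}\label{eq:state}
dX_s=b(s,X_{s-},u_s)\,ds+\Sigma(s,X_{s-},u_s)\,dW_s+\int\Gamma(s,X_{s-},u_s,e)\,\tilde N(ds,de),
\end{equation}
and Section 4 uses only this form. For each constant control, the coefficients are continuous and of linear growth in the state, uniformly in time, with $\Gamma$ measured in $L^2(\vartheta)$. This is what we retain of the usual Lipschitz and growth conditions, cf.\ Section 2 of BS. It enters our estimates only in the Appendix.

A rule is \emph{admissible} if, from every initial point, \eqref{eq:state} has a pathwise unique solution $X^u$ that is c\`adl\`ag in $\Os$ and has square integrable wealth. As usual, $|b|+|\Sigma|^2+\int|\Gamma|^2\,d\vartheta$ is integrable in time along almost every path of a solution. Constant rules are admissible. A rule is of \emph{feedback type} if $u_s=w(s,X_{s-})$ for a measurable function $w$, with which we then identify it. The state under an admissible feedback rule is a Markov process.

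\section{Optimization Problem}

Let $Q=[0,T)\times\Os$, and write $\E_{t,x}$ and $\Var_{t,x}$ when the state starts from $x$ at time $t$. Given a risk aversion $\gamma>0$, the insurer evaluates the terminal surplus $\Pi^u=P^u_T-D(H_T)$ by
\[
J(t,x,u)=\E_{t,x}[\Pi^u]-\frac{\gamma}{2}\Var_{t,x}[\Pi^u].
\]

\begin{definition}[BS, Definition 3.5]\label{def_equ}
Let $u_\star$ be an admissible feedback rule. Given $(t,x)\in Q$, an admissible rule $u$ and a product $B$ of balls centered at $p$, $z$ and $h$, let $u_{t+c}$ be the rule that applies $u$ on $[t,t+c]\times B$ and $u_\star$ elsewhere. We call $u_\star$ a \emph{feedback equilibrium} if, for all such choices,
\begin{equation}\label{eq:equ}
\liminf_{c\downarrow0}\frac{J(t,x,u_\star)-J(t,x,u_{t+c})}{c}\ge0.
\end{equation}
\end{definition}

As in BS, the definition takes for granted that the rules $u_{t+c}$ are admissible. We use \eqref{eq:equ} only for constant $u$. To a feedback equilibrium we attach the functions
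\[
V(t,x)=J(t,x,u_\star),\qquad g(t,x)=\E_{t,x}[\Pi^{u_\star}],\qquad F=V-\frac{\gamma}{2}g^2.
\]

For a feedback rule $w$, in particular for a constant $v\in U$, the generator of the state is
\begin{equation}\label{eq:gen}
\A^wf(t,x)=\dot f+b^\T\nabla f+\frac12\tr\big(\Sigma\Sigma^\T\nabla^2f\big)+\int Rf(t,x,\Gamma)\,\vartheta(de).
\end{equation}
Here $b$, $\Sigma$ and $\Gamma$ are evaluated at $(t,x,w(t,x))$, and
\[
Rf(t,x,\zeta)=f(t,x+\zeta)-f(t,x)-\zeta^\T\nabla f(t,x).
\]
Thus $\A^wf(t,x)$ depends on $w$ only through $w(t,x)$. Following BS, we set $\mathcal L^wf=\A^wf-\dot f$ and $\mathcal G^wf=\gamma f\mathcal L^wf-\frac\gamma2\mathcal L^w(f^2)$.

\begin{definition}[BS, Definition 3.6]
The \emph{extended HJB system} is
\begin{equation}\label{eq:hjb}
\begin{aligned}
\dot V+\sup_{v\in U}\{\mathcal L^vV+\mathcal G^vg\}&=0&&\text{on }Q,\\
\A^{\hat u}g&=0&&\text{on }Q,\\
V(T,x)=g(T,x)&=p-D(h)&&\text{on }\Os,
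\end{aligned}
\end{equation}
where $\hat u(t,x)$ attains the supremum in the first row.
\end{definition}

The function $g$ is held fixed in the supremum. BS display it with the control as a subscript, but it is the equilibrium function that appears in their proof and in their explicit solution. We abbreviate the expression in the first row by $\Xi^w=\dot V+\mathcal L^wV+\mathcal G^wg$. Since $g^2$ has time derivative $2g\dot g$,
\begin{equation}\label{eq:Xi}
\Xi^w=\A^wV+\gamma g\,\A^wg-\frac\gamma2\A^w(g^2).
\end{equation}

\section{Necessity}

We call a feedback equilibrium \emph{regular} if the terms in \eqref{eq:hjb} are defined in the following sense.

\begin{assumption}\label{ass_reg}
The functions $V$ and $g$ belong to $C^{1,2}(Q)$. For $w=u_\star$ and for every constant $w\in U$, the functions $\A^wV$, $\A^wg$ and $\A^w(g^2)$ exist and are continuous on $Q$.
\end{assumption}

In BS this regularity is built into Definition 3.3, which introduces the generator as a map from $C^{1,2}$ functions to continuous functions. Their definition of a regular equilibrium does not repeat it. Their proof uses it when Dynkin's formula is applied to $F$ and $g$ and the integrand is evaluated at the initial point. Section 5 shows that it cannot simply be omitted.

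\begin{theorem}[BS, Theorem 4.4]\label{thm_nec}
Let $u_\star$ be a feedback equilibrium satisfying Assumption \ref{ass_reg}. Then $V$ and $g$ solve the extended HJB system \eqref{eq:hjb} with $\hat u=u_\star$. In particular, $u_\star(t,x)$ attains the supremum at every $(t,x)\in Q$. Moreover, $\A^{u_\star}F=0$ on $Q$.
\end{theorem}

For a target $\kappa\in\R$, consider the expected quadratic loss
\[
q_\kappa(s,y)=\E_{s,y}\big[(\Pi^{u_\star}-\kappa)^2\big]\ge0.
\]
Splitting it into variance and squared bias gives
\begin{equation}\label{eq:q}
-\frac\gamma2\,q_\kappa=V+(\gamma\kappa-1)\,g-\frac\gamma2\,g^2-\frac\gamma2\,\kappa^2.
\end{equation}
Hence $q_\kappa$ inherits the regularity in Assumption \ref{ass_reg}. For the right target, it controls both the first row of the system and the gain from a deviation.

\begin{lemma}\label{lem_loss}
Under Assumption \ref{ass_reg}, fix $(t,x)\in Q$ and put $\kappa=g(t,x)+1/\gamma$. Then, for $w=u_\star$ or $w\in U$, and for every admissible $u$,
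\begin{align}
\Xi^w(t,x)&=-\frac\gamma2\,\A^wq_\kappa(t,x),\label{eq:ham}\\
J(t,x,u)-V(t,x)&\ge\frac\gamma2\Big(q_\kappa(t,x)-\E_{t,x}\big[(\Pi^u-\kappa)^2\big]\Big).\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Apply $\A^w$ to \eqref{eq:q}, use $\gamma\kappa-1=\gamma g(t,x)$ and compare with \eqref{eq:Xi}. This gives \eqref{eq:ham}. Next, completing the square yields
\[
J(t,x,u)=\kappa-\frac1{2\gamma}-\frac\gamma2\,\E_{t,x}\big[(\Pi^u-\kappa)^2\big]+\frac\gamma2\big(\E_{t,x}[\Pi^u]-g(t,x)\big)^2.
\]
The last term is nonnegative and vanishes for $u=u_\star$, which gives \eqref{eq:gain}.
\end{proof}

The second lemma is It\^o's formula. We include the check that, for a nonnegative function, the jumps can be compensated without a growth condition.

\begin{lemma}\label{lem_ito}
Let $0\le f\in C^{1,2}(Q)$, let $X$ be the state under an admissible feedback rule $w$ started at $(t,x)$, and let $t<t'<T$. If $\int_t^{t'}(\A^wf(s,X_s))^+\,ds<\infty$ a.s., then
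\[
f(s,X_s)-\int_t^s\A^wf(\tau,X_\tau)\,d\tau,\qquad s\in[t,t'],
\]
is a local martingale.
\end{lemma}

\begin{proof}
By It\^o's formula \citep[Theorem I.4.57]{js}, $f(s,X_s)$ is the sum of a local martingale, the time integral of the first three terms of \eqref{eq:gen}, and $\sum_{t<\tau\le s}Rf(\tau,X_{\tau-},\Delta X_\tau)$. This jump sum differs from $\int_t^s\int Rf\,d\vartheta\,d\tau$ by a local martingale provided that
\begin{equation}\label{eq:comp}
\int_t^{t'}\int|Rf(\tau,X_{\tau-},\Gamma)|\,\vartheta(de)\,d\tau<\infty\quad\text{a.s.}
\end{equation}
Each path stays in a compact subset of $\Os$. On that set, $Rf\ge-K|\zeta|^2$ up to time $t'$ for some $K$, by Taylor's theorem for small $\zeta$ and by $f\ge0$ for all other $\zeta$. So the negative part of $Rf$ has a finite integral. By the hypothesis, so does the positive part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_nec}]
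The terminal conditions hold because $\Pi^{u_\star}=p-D(h)$ when the state starts at $(T,x)$. The rest takes three steps.

\medskip\noindent
\textsc{Step 1:} $\A^{u_\star}q_\kappa=0$ on $Q$ for every $\kappa$.

Let $X$ be the equilibrium state started at $(t,x)\in Q$. By the Markov property, $q_\kappa(s,X_s)$ is a martingale. Since $\A^{u_\star}q_\kappa$ is continuous, Lemma \ref{lem_ito} applies and shows that $\int_t^s\A^{u_\star}q_\kappa(\tau,X_\tau)\,d\tau$ is a local martingale. It is continuous and of finite variation, so it vanishes. The integrand is right-continuous, and therefore $\A^{u_\star}q_\kappa(t,x)=0$.

\medskip\noindent
\textsc{Step 2:} $\Xi^v(t,x)\le0$ for all $(t,x)\in Q$ and $v\in U$.

Suppose that $\Xi^v(t,x)>0$, and let $q=q_\kappa$ with $\kappa=g(t,x)+1/\gamma$. By \eqref{eq:ham} and continuity, there are $\delta\in(0,T-t)$ and a product $B$ of balls around $x$ such that $\A^vq\le-\delta$ on $[t,t+\delta]\times B$. Form the rules $u_{t+c}$ of Definition \ref{def_equ} from $B$ and the constant $v$. Let $X$ be the state under $w=u_{t+\delta}$ started at $(t,x)$. Up to time $t+\delta$, the rule $w$ equals $v$ on $B$ and $u_\star$ off $B$. Step 1 therefore gives
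\begin{equation}\label{eq:drift}
\A^wq(s,X_s)\le-\delta\,\one_B(X_s),\qquad s\in[t,t+\delta].
\end{equation}
Thus the local martingale of Lemma \ref{lem_ito}, with $f=q$, is nonnegative and hence a supermartingale. For $0<c\le\delta$ we obtain
\[
\E_{t,x}\big[q(t+c,X_{t+c})\big]+\delta\,\E_{t,x}\Big[\int_t^{t+c}\one_B(X_s)\,ds\Big]\le q(t,x).
\]
The rule $u_{t+c}$ agrees with $w$ until $t+c$ and with $u_\star$ afterwards. By the Markov property, the first expectation equals $\E_{t,x}[(\Pi^{u_{t+c}}-\kappa)^2]$. Now \eqref{eq:gain} yields
\[
\frac{J(t,x,u_{t+c})-J(t,x,u_\star)}{c}\ge\frac{\gamma\delta}{2}\;\mathbb P_{t,x}\big(X_s\in B\text{ for all }s\in[t,t+c]\big).
\]
As $X$ is right-continuous and starts in the interior of $B$, the probability tends to one as $c\downarrow0$. This contradicts \eqref{eq:equ}.

\medskip\noindent
\textsc{Step 3:} Conclusion.

By Step 1 and \eqref{eq:ham}, $\Xi^v(t,x)=0$ for $v=u_\star(t,x)$. Together with Step 2, this is the first row of \eqref{eq:hjb}, with the supremum attained at $u_\star(t,x)$. Finally, $g=\frac14(q_{-1}-q_1)$ and $F=g-\frac\gamma2q_0$, so Step 1 gives $\A^{u_\star}g=\A^{u_\star}F=0$.
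\end{proof}

\section{Explicit examples}

The first example shows that the equilibrium property does not produce the smoothness needed to write down the system.

\begin{example}
Let $U=\{0\}$, $r=0$, $l=1$ and $dH_t=dt$, and let $D$ be bounded, continuous and nowhere differentiable. The only rule is an equilibrium, and $V=g=p-D(h+T-t)$. This function is constant along the state, so the limit in \eqref{eq:lim} below exists and is zero. However, $\dot V$ exists nowhere.
\end{example}

The second shows that pointwise maximality of $u_\star$ requires a condition on $u_\star$ itself.

\begin{example}\label{ex_date}
Let $m=1$, $r=\mu_1=0$, $D=0$ and $U=[0,1]\times\{0\}$, and let $\alpha>0$ be the variance rate of the stock return. Wealth is a martingale under every rule. Hence $u_\star=0$ is an equilibrium, with $V=g=p$ and $\Xi^v=-\frac\gamma2\alpha v_1^2$. Now redefine $u_\star$ to be $(1,0)$ at a single date. No state process changes, so the new rule is still an equilibrium, but its value at that date does not attain the supremum. Assumption \ref{ass_reg} excludes it because $\A^{u_\star}(g^2)$ is discontinuous.
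\end{example}

\section*{Appendix}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A}

BS introduce the generator as the limit
\begin{equation}\label{eq:lim}
\Ab^wf(t,x)=\lim_{\epsilon\downarrow0}\frac{\E_{t,x}[f(t+\epsilon,X^w_{t+\epsilon})]-f(t,x)}{\epsilon},
\end{equation}
and then use it interchangeably with \eqref{eq:gen}. Our argument does not depend on this identification. Let $\bar\Xi^w$ be given by \eqref{eq:Xi} with $\Ab$ in place of $\A$.

\begin{proposition}
Let $u_\star$ be a feedback equilibrium with $V,g\in C^{1,2}(Q)$. Suppose that $\Ab^{u_\star}V$ exists, and that $\Ab^vV$, $\Ab^vg$ and $\Ab^v(g^2)$ exist and are continuous on $Q$ for every $v\in U$. Then the terminal conditions in \eqref{eq:hjb} hold, and on $Q$
\begin{equation}\label{eq:limhjb}
\Ab^{u_\star}g=0,\qquad \bar\Xi^v\le0=\bar\Xi^{u_\star}\quad\text{for all }v\in U.
\end{equation}
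\end{proposition}

The relations \eqref{eq:limhjb} are the extended HJB system, with the supremum realized by the rule $u_\star$. To replace this rule by the vector $u_\star(t,x)$, one must identify their generators at $(t,x)$, as BS do. By Example \ref{ex_date}, that replacement is not a consequence of the hypotheses of the proposition.

\begin{proof}
The terminal conditions are as before. By the Markov property, the quotient in \eqref{eq:lim} is zero for $w=u_\star$ and $f=q_\kappa$, hence also for $f=g$. By \eqref{eq:q}, $\Ab^{u_\star}(g^2)$ exists as well. The proof of \eqref{eq:ham} uses only that the generator is linear and annihilates constants, so it applies to $\Ab$ and gives $\bar\Xi^{u_\star}=0$.

Suppose that $\bar\Xi^v(t,x)>0$. Choose $q$, $\delta$, $B$, $w$ and $X$ as in Step 2, now with $\Ab^vq\le-\delta$ on $[t,t+\delta]\times B$, and with $B\subset\Os$ a product of closed balls. The lower bound on $Rq$ in the proof of Lemma \ref{lem_ito} shows that $\A^wq$ is defined with values in $(-\infty,\infty]$. It suffices to prove that, almost surely, \eqref{eq:drift} holds for almost every $s$. The rest of Step 2 then applies unchanged.

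\medskip\noindent
\emph{Inside $B$.} Take $\chi\in C_c^\infty(\Os)$ with $0\le\chi\le1$ and $\chi=1$ near $B$, and put $f=\chi q$. On $[t,t+\delta]\times\Os$, the function $\A^vf(s,y)$ is bounded, and it is continuous in $y$ uniformly in $s$. For bounded $y$ this follows from Taylor's theorem and the conditions on the coefficients in Section 2. For large $|y|$ we have $|\A^vf|\le\|f\|_\infty\,\vartheta(|\Gamma|\ge|y|/2)$, which is bounded by Chebyshev's inequality and linear growth. The local martingale of Lemma \ref{lem_ito} is therefore bounded, and right-continuity of $X^v$ gives, for $s\in[t,t+\delta)$,
\[
\frac{\E_{s,y}[f(s+\epsilon,X^v_{s+\epsilon})]-f(s,y)}{\epsilon}=\frac1\epsilon\int_s^{s+\epsilon}\A^vf(\tau,y)\,d\tau+o(1).
\]
For $y\in B$, the left side is at most the corresponding quotient for $q$, because $f\le q$ with equality on $B$. Lebesgue's differentiation theorem yields $\A^vf(s,y)\le-\delta$ for almost every $s$. By continuity in $y$, one null set serves for all $y\in B$. Let $\chi\uparrow1$ along a sequence. Monotone convergence in the jump integral shows that $\A^vq(s,\cdot)\le-\delta$ on $B$ for almost every $s$.

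\medskip\noindent
\emph{Outside $B$.} Along an equilibrium state with any initial point, $q$ is a martingale. The jump sum in It\^o's formula is then a local martingale plus a continuous process of finite variation. A local martingale of finite variation has locally integrable variation \citep[Lemma I.3.11]{js}. Hence so does the jump sum, and \eqref{eq:comp} holds. As in Step 1, the time integral of $\A^{u_\star}q$ along this state vanishes, so $\A^{u_\star}q=0$ along it at almost every time.

For rational $\tau\in(t,t+\delta)$, on the event $\{X_\tau\notin B\}$, the process $X$ is driven by $u_\star$ from time $\tau$ until it or its left limit reaches $B$. By pathwise uniqueness, it agrees on that interval with the equilibrium state started at $(\tau,X_\tau)$. Since $B$ is closed, these countably many intervals cover every continuity time $s\in(t,t+\delta)$ with $X_s\notin B$. Thus $\A^wq(s,X_s)=0$ for almost every $s$ with $X_s\notin B$, which completes the proof of \eqref{eq:drift}.
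\end{proof}

\begin{thebibliography}{99}

\bibitem[Basak and Chabakauri(2010)]{basak}
Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Review of Financial Studies}, 23(8):2970--3016.

\bibitem[Bj\"ork et~al.(2016)]{bkm}
Bj\"ork, T., Khapko, M., and Murgoci, A. (2016). Time inconsistent stochastic control in continuous time: Theory and examples. arXiv:1612.03650. Shortened version in \emph{Finance and Stochastics}, 21(2):331--360, 2017.

\bibitem[Bosserhoff and Stadje(2019)]{bs}
Bosserhoff, F. and Stadje, M. (2019). Mean-variance hedging of unit linked life insurance contracts in a jump-diffusion model. arXiv:1908.05534.

\bibitem[He and Jiang(2021)]{hejiang}
He, X.~D. and Jiang, Z.~L. (2021). On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM Journal on Control and Optimization}, 59(5):3860--3886.

\bibitem[He and Zhou(2021)]{hezhou}
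He, X.~D. and Zhou, X.~Y. (2021). Who are I: Time inconsistency and intrapersonal conflict and reconciliation. arXiv:2105.01829.

\bibitem[Jacod and Shiryaev(2003)]{js}
Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic Processes}. Springer, second edition.

\bibitem[Li and Ng(2000)]{ling}
Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. \emph{Mathematical Finance}, 10(3):387--406.

\bibitem[Liang et~al.(2026)]{liang}
Liang, Z., Luo, X., and Zhang, J. (2026). Equilibrium for regular-singular control under mean-variance criterion: A unified approach via control laws. arXiv:2607.26635.

\bibitem[Lindensj\"o(2016)]{lindensjo}
Lindensj\"o, K. (2016). A regular equilibrium solves the extended HJB system. arXiv:1611.02902, version of March 2019.

\bibitem[Markowitz(1952)]{markowitz}
Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance}, 7(1):77--91.

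\bibitem[Pham(2009)]{pham}
Pham, H. (2009). \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}. Springer.

\bibitem[Strotz(1955)]{strotz}
Strotz, R.~H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies}, 23(3):165--180.

\bibitem[Zhou and Li(2000)]{zhouli}
Zhou, X.~Y. and Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. \emph{Applied Mathematics and Optimization}, 42(1):19--33.

\end{thebibliography}

\end{document}
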